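# Sharing the cost along a tour: A short proof of strictness for Steiner forest

Claude

*Autonomous unpublished manuscript*

### Abstract

The *multicommodity rent-or-buy* (MROB) problem asks for the cheapest way to route flow between terminal pairs when capacity on an edge can be rented per unit or bought outright. Gupta et al. reduced it to the design of Steiner forest algorithms that are *strict*: a pair left out of the input can be connected afterwards at a price bounded by a multiple of its share of the optimum.

Becchetti, Könemann, Leonardi and Pál showed that for every $\beta>2$ there is a polynomial-time Steiner forest algorithm that is $(2+2/(\beta-2))$-approximate and $\beta$-strict.

We give a short, self-contained proof of this theorem for all $\beta>2$. The forest comes from a single phase of moat growing. Strictness follows by induction along a tour of an optimal tree, and no two executions of the algorithm are ever compared. For $2<\beta\le 3$ the same proof gives the smaller ratio $1+2/(\beta-2)$.

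## 1 Introduction

An instance of the *Steiner forest* problem consists of an undirected graph $G=(V,E)$, edge costs $c_e\ge0$, and a set $R$ of terminal pairs. We seek a cheapest forest that connects each pair, and we write $\mathrm{opt}_R$ for its cost. In the MROB problem each pair must instead ship a given amount of flow. An edge $e$ can be rented for $c_e$ per unit of flow, or bought for $M\cdot c_e$ and then used freely.

Agrawal, Klein and Ravi [1] and Goemans and Williamson [4] gave primal-dual 2-approximations for Steiner forest. Gupta, Kumar, Pál and Roughgarden [6, 7] solve MROB by buying a Steiner forest for a random sample of the pairs and renting whatever else is needed. Their analysis requires a *$\beta$-strict* Steiner forest algorithm (Definition 1), which they obtain by prolonging the primal-dual process. Becchetti et al. [2] proved the trade-off in Theorem 1 below, using a second, budgeted growth phase.

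Fleischer, Könemann, Leonardi and Schäfer [3] later showed that the unmodified primal-dual algorithm is 3-strict. This gives a 5-approximation for MROB. It also implies Theorem 1 for $\beta\ge3$, but not for $2<\beta<3$. Gupta and Kumar [5] gave a simple strictness proof for a greedy algorithm, with worse constants.

The primal-dual proofs in [2, 3, 7] share one plan. They read cost-shares off an execution on $R$, and then relate that execution to one in which a pair is missing. In [2] this leads to a long case analysis of terminals that interfere with the missing pair and of components that capture it.

**Our Contribution.** We give a new proof of the main theorem of [2].

**Theorem 1** *For every $\beta>2$, the Steiner forest problem has a polynomial-time algorithm that is $(2+2/(\beta-2))$-approximate and $\beta$-strict.*

The statement in [2] formally includes $\beta=2$, where the ratio is unbounded and nothing is claimed about the cost. We deduce Theorem 1 from a slightly stronger result.

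**Theorem 2** *For rational $\gamma>1$, let $\kappa=\min\{1,\gamma-1\}$ and $\lambda=1/\kappa+1/\gamma$. Algorithm $\mathcal A_\gamma$ of Section 2 runs in polynomial time and is $(1+\gamma)$-approximate and $2\lambda$-strict.*

The consequence for MROB uses the following reduction. It is the only result that we quote without proof, and Theorems 1 and 2 do not depend on it.

**Theorem 3 (Gupta et al. [6])** *An $\alpha$-approximate, $\beta$-strict Steiner forest algorithm yields a randomized $(\alpha+\beta)$-approximation for MROB.*

Taking $\gamma=2$ gives the following bound. It is better than the $4+2\sqrt2$ of [2], though not as good as the 5 of [3].

**Corollary 1** *Sampling with $\mathcal A_2$ is a randomized 6-approximation for MROB.*

Our cost-share for a pair is simply a scaled upper bound on the price of connecting it after it has been left out. The only issue is then to bound the sum of these prices. We split each price between the two terminals of its pair, list the terminals along an optimal tree, and induct on the list. Each inductive step looks at one execution, namely the one that omits the first terminal of the list.

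The algorithm itself is assembled from known ideas. Letting a terminal grow for a time proportional to the distance to its mate is due to Könemann, Leonardi, Schäfer and van Zwam [9], and prolonging growth by a factor $\gamma$ comes from [6, 7]. Our groups correspond to the actively connected sets of Gupta and Traub [8]. Distances after contracting clusters of terminals are used in [5], and the degree count in Lemma 1 is that of [4]. To our knowledge, the new part is the strictness argument of Lemmas 4 and 5.

**Organization of this paper.** Section 2 presents the algorithm. Section 3 defines the cost-shares and bounds the approximation ratio. Section 4 derives strictness, and with it Theorems 1 and 2, from one lemma about lists of terminals. Section 5 proves that lemma.

## 2 Moat growing for the Steiner forest problem

We assume that $G$ is connected, since its components can be treated separately. Let $c_G(u,v)$ be the shortest-path distance in $G$. Each pair has its own two terminals, which we regard as distinct objects even if several terminals sit at one vertex. The two terminals of $(s,t)$ are *mates*, and their *width* is
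$$w(s)=w(t)=c_G(s,t).$$
Thus the width of a terminal does not depend on which other pairs are present.

Algorithm $\mathcal A_\gamma$ has three steps.

**[Growth]** Start at time $\theta=0$ with an empty forest $H$ and zero *load* on every edge. The components of $(V,H)$ are called *moats*. A moat is *active* at time $\theta$ if it contains a terminal of width greater than $\theta$. Each active moat raises the load of every edge leaving it at rate $\gamma/2$. Whenever an edge between different moats has load equal to its cost, add it to $H$. Simultaneous additions are made one at a time, and "the moats at time $\theta$" are those present after all additions at that time. Stop when no moat is active.

**[Grouping]** For a terminal $z$, let $\tau(z)$ be the first time at which its moat is inactive, so that $\tau(z)\ge w(z)$. Two terminals are in the same *group* if they have the same value of $\tau$ and share a moat at that time. We write $\tau(K)$ for the common value on a group $K$.

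**[Pruning]** Return the union $F$ of the paths in $H$ that join two terminals of the same group.

There are at most $|V|+|R|$ event times, so the algorithm runs in polynomial time. Call a group $K$ *alive* at time $\theta$ if $\theta<\tau(K)$, and *dead* otherwise. We use three immediate facts.

* **(A)** No load exceeds the cost of its edge. Hence, if the total load on a walk (counting edges with multiplicity) rises at rate at least $\gamma\, n(\theta)$ at each time $\theta$, then the walk costs at least $\gamma\int n(\theta)\,d\theta$.
* **(B)** Terminals $z,z'$ that share a moat at a time $\theta\le\min\{\tau(z),\tau(z')\}$ are in the same group, because they share a moat from then on. In particular, no moat meets two groups that are alive.
* **(C)** Every terminal of an alive group lies in an active moat. A dead group lies within a single moat.

**Lemma 1** *The forest $F$ is feasible, and $c(F)\le\gamma\int_0^\infty N(\theta)\,d\theta$, where $N(\theta)$ is the number of active moats at time $\theta$.*

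**Proof:** Consider a pair of width $w$. If $w=0$, its terminals share a moat at time $0$. Otherwise, as long as $\theta<w$ and they lie in different moats, the load on a shortest path between them rises at rate at least $\gamma>1$. By (A) this cannot last until time $w$. In both cases (B) puts the two terminals in one group, so $F$ connects them.

Now fix $\theta$ and contract the moats. The edges of $F$ between different moats form a forest, since the moats are subtrees of the final forest $H$. By (C), an inactive moat contains all or none of each group. So if a path of the pruning step uses one edge leaving this moat, it uses two, and therefore no inactive moat is a leaf.

After isolated nodes are discarded, the forest has average degree at most 2, and its inactive nodes have degree at least 2. The degrees of the active moats therefore sum to at most $2N(\theta)$, and the load on $F$ rises at rate at most $\gamma N(\theta)$. Each edge of $F$ ends with load equal to its cost, so integrating gives the bound. ■

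## 3 Cost-shares and approximation ratio

### 3.1 Defining the cost-shares

Let $G|F$ be the graph obtained from $G$ by contracting each tree of $F$.

**Definition 1 ([6])** *A Steiner forest algorithm is $\beta$-strict if it also supplies shares $\chi_{st}\ge0$ for the pairs $(s,t)\in R$ such that*

1. $\sum_{(s,t)\in R}\chi_{st}\le \mathrm{opt}_R$, *and*
2. $c_{G|F_{st}}(s,t)\le\beta\,\chi_{st}$ *for each pair, where $F_{st}$ is the algorithm's forest for $R\setminus\{(s,t)\}$.*

For $(s,t)\in R$, run $\mathcal A_\gamma$ on $R\setminus\{(s,t)\}$. Form $G_{st}$ from $G$ by identifying the vertices of each group of this run, keeping all edges. Let $d_{st}$ denote distance in $G_{st}$, and set
$$D_{st}=d_{st}(s,t),\qquad \chi_{st}=\frac{D_{st}}{2\lambda}.$$
Computing all shares takes $|R|$ additional runs. Since $F_{st}$ connects each group, $c_{G|F_{st}}(s,t)\le D_{st}$, so condition 2 holds with $\beta=2\lambda$. Condition 1 becomes
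$$\sum_{(s,t)\in R}D_{st}\le 2\lambda\cdot\mathrm{opt}_R. \tag{1}$$

### 3.2 Bounding the cost: Tours of the optimal trees

Fix an optimal forest for $R$. In what follows, $T$ ranges over its trees that contain terminals. Let $w_T$ be the largest width of a terminal in $T$, and note that $w_T\le c(T)$.

Double every edge of $T$ except those on the path between a pair of width $w_T$. An Euler trail of the resulting graph is a walk $W_T$ that visits all of $T$ and satisfies
$$c(W_T)\le 2c(T)-w_T. \tag{2}$$

**Lemma 2** $c(F)\le(1+\gamma)\cdot\mathrm{opt}_R$.

**Proof:** Let $N_T(\theta)$ count the moats at time $\theta$ that contain a terminal of $T$ of width greater than $\theta$. Then $N\le\sum_T N_T$, and $N_T(\theta)=0$ for $\theta\ge w_T$.

The walk $W_T$ visits each of these $N_T(\theta)$ active moats. It enters all but at most one of them and leaves all but at most one, so its load rises at rate at least $\gamma(N_T(\theta)-1)$. By (A) and (2),
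$$\gamma\int_0^{w_T}N_T(\theta)\,d\theta\le 2c(T)-w_T+\gamma w_T\le(1+\gamma)\,c(T).$$
Sum over $T$ and apply Lemma 1. ■

## 4 Analyzing the strictness of Algorithm $\mathcal A_\gamma$

It remains to prove (1). In this section and the next, whenever a pair $(s,t)$ is fixed, groups and the times $\tau$ refer to the run on $R\setminus\{(s,t)\}$. The terminals $s$ and $t$ then belong to no group.

### 4.1 Groups are far apart

**Lemma 3** *Let $P$ be a walk in $G_{st}$. Suppose that for each $\theta\ge0$ it contains $n(\theta)$ non-overlapping subwalks, each joining two different groups that are alive at time $\theta$. Then $c(P)\ge\gamma\int_0^\infty n(\theta)\,d\theta$. In particular, $d_{st}(K,L)\ge\gamma\min\{\tau(K),\tau(L)\}$ for distinct groups $K,L$.*

**Proof:** Fix $\theta$ and one such subwalk, say from $K$ to $L$. Let $U_K$ and $U_L$ be the unions of the moats that meet $K$ and $L$, respectively. By (B) and (C), these are disjoint unions of active moats, and each of them contains all or none of every group.

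The subwalk therefore uses an edge leaving $U_K$ and an edge entering $U_L$. Its load rises at rate at least $\gamma/2+\gamma/2$, even if these are the same edge. Now apply (A). ■

### 4.2 Splitting a price between two terminals

Let $Q_{st}$ be the set of terminals of $R\setminus\{(s,t)\}$ whose width is at least $w(s)$. The distance to an empty set is $\infty$.

**Lemma 4** *For each pair $(s,t)$ there are numbers $h(s),h(t)\ge0$ with*
$$h(s)+h(t)=D_{st},\qquad \kappa\,h(s)\le d_{st}(s,Q_{st}),\qquad \kappa\,h(t)\le d_{st}(t,Q_{st}). \tag{3}$$

**Proof:** It suffices to show that $d_{st}(s,u)+d_{st}(t,v)\ge\kappa D_{st}$ for all $u,v\in Q_{st}$. If $u$ and $v$ are in the same group, the left side is at least $D_{st}$. Otherwise Lemma 3 gives
$$\gamma D_{st}\le\gamma\,w(s)\le d_{st}(u,v)\le d_{st}(s,u)+D_{st}+d_{st}(t,v),$$
so the left side is at least $(\gamma-1)D_{st}$. ■

Fix such numbers for every pair of $R$, and call $h(z)$ the *height* of terminal $z$. Since $D_{st}\le c_G(s,t)$, we have $h(z)\le w(z)$. Consequently,
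$$h(z)\le\tau(z)\quad\text{in every run whose input contains }z. \tag{4}$$

### 4.3 Summing the prices

For a list $Z=(z_0,\dots,z_m)$ of terminals, let $\ell(Z)=\sum_{j=1}^m c_G(z_{j-1},z_j)$. The following lemma is proved in Section 5.

**Lemma 5** *Every nonempty list $Z$ of distinct terminals of $R$ satisfies*
$$\sum_{z\in Z}h(z)-\max_{z\in Z}h(z)\le\lambda\,\ell(Z).$$

**Proof of Theorem 2:** List the terminals of an optimal tree $T$ in the order in which $W_T$ first visits them. Each has height at most $w_T$, and $\lambda\ge1$. Lemma 5 and (2) give
$$\sum_{z\in T}h(z)\le\lambda\,(2c(T)-w_T)+w_T\le2\lambda\,c(T).$$
Summing over $T$ and using $h(s)+h(t)=D_{st}$ proves (1). Feasibility and the approximation ratio are given by Lemmas 1 and 2. ■

**Proof of Theorem 1:** Take $\gamma=1+2/(\beta-2)$, so that $1+\gamma$ is the required ratio. One of $\kappa$ and $\max\{1,\gamma-1\}$ equals $1$ and the other equals $\gamma-1$. Since $\gamma$ exceeds both of these numbers,
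$$2\lambda=\frac2\kappa+\frac2\gamma<2+\frac{2}{\gamma-1}=\beta .$$
The inequality is strict, so an irrational $\gamma$ can be replaced by a slightly smaller rational number. Theorem 2 now applies. ■

For $2<\beta\le3$ we may instead take $\gamma=2/(\beta-2)\ge2$. Then $2\lambda=2+2/\gamma=\beta$, and the ratio is $1+2/(\beta-2)$. If this $\gamma$ is irrational, run the algorithm with exact real arithmetic, or round $\gamma$ up at an arbitrarily small loss in the ratio.

## 5 A bound on the heights along a list

**Proof of Lemma 5:** We use induction on the number of terminals in $Z=(z_0,\dots,z_m)$. The case $m=0$ is trivial. For $m\ge1$, reverse the list if necessary so that $w(z_0)\le w(z_m)$. Let $s=z_0$ and let $t$ be its mate, which need not occur in $Z$. Then
$$z_m=t\quad\text{or}\quad z_m\in Q_{st}. \tag{5}$$
From now on we consider only the run on $R\setminus\{(s,t)\}$.

**Blocks.** A *block* is a sublist of consecutive entries of $Z$ that has one of the following forms:

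* the single terminal $(s)$ or the single terminal $(t)$;
* a sublist whose first and last terminals lie in one group $K$, and whose terminals all have height at most $\tau(K)$. We call this a *$K$-block*. It may have $t$ in its interior.

By (4), every single terminal is a block. So we can partition $Z$ into blocks $B_0,\dots,B_p$, in this order, and we choose the partition with $p$ as small as possible. Since $s$ is in no group, $B_0=(s)$. Hence every block has fewer terminals than $Z$.

Join the last terminal of each block to the first terminal of the next by a shortest path in $G$, and let $g$ be the total cost of these paths. Then $\ell(Z)=g+\sum_j\ell(B_j)$. The two ends of a block are the same node of $G_{st}$. The paths therefore concatenate to a walk $P$ in $G_{st}$, of cost $g$, that runs from $s$ to $z_m$ and visits the blocks in order.

Let $h_j$ be the largest height in $B_j$. The induction hypothesis gives $\sum_{z\in B_j}h(z)\le\lambda\,\ell(B_j)+h_j$. It therefore suffices to prove
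$$\sum_j h_j-\max_j h_j\le\frac g\gamma+\frac g\kappa. \tag{6}$$

For $\theta\ge0$, call $B_j$ *tall* if $h_j>\theta$. A *link* at level $\theta$ is a pair of tall blocks with no tall block between them. If any block is tall, the number of links is one less than the number of tall blocks. So the left side of (6) is the integral over $\theta$ of the number of links. We bound two kinds of links separately.

**Links that involve neither $(s)$ nor $(t)$.** Such a link consists of a $K$-block and an $L$-block. Both blocks are tall, so $K$ and $L$ are alive at time $\theta$.

Moreover, $K\ne L$. Otherwise the two blocks, together with everything between them, would form a single $K$-block, because the terminals between them have height at most $\theta<\tau(K)$. This would contradict the minimality of $p$.

Different links at one level correspond to non-overlapping subwalks of $P$. By Lemma 3, links of this kind contribute at most $g/\gamma$ to the integral.

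**Links that involve $(s)$ or $(t)$.** The block $(s)$ comes first, so it lies in at most one link, and only when $\theta<h(s)$. The block $(t)$, if it is in the partition, lies in links only when $\theta<h(t)$. It lies in at most two, and in at most one if it comes last. We apply (3) and $\kappa\le1$ in each of three cases.

* *The partition does not contain $(t)$.* The contribution is at most $h(s)$. Since $t$ cannot end a $K$-block, (5) gives $z_m\in Q_{st}$. Hence $g\ge d_{st}(s,Q_{st})\ge\kappa\,h(s)$.
* *The block $(t)$ is last.* The contribution is at most $h(s)+h(t)$, and $g\ge D_{st}=h(s)+h(t)$.
* *The block $(t)$ is present but not last.* The contribution is at most $h(s)+2h(t)$. The walk $P$ goes from $s$ through $t$ to $z_m\in Q_{st}$. Hence $g\ge D_{st}+d_{st}(t,Q_{st})\ge\kappa\,(h(s)+2h(t))$.

In every case these links contribute at most $g/\kappa$. This proves (6), and with it the lemma. ■
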